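# A Single Shock Suffices: Consistency of the Laplacian MLE for Structural Vector Autoregression

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Misiakos and Püschel that the maximum likelihood estimator (MLE) of a structural vector autoregression (SVAR) with Laplacian input is consistent. The proof rests on one observation: given any wrong model, there is a single shock whose response under the true model the wrong one can explain only with additional shocks. This gives identifiability without independent component analysis and without induction over the graph. Consistency then follows from a comparison of two norms. The only limit theorem used is the strong law of large numbers. The conclusion is also stronger than the original one: convergence is almost sure, and no bounds on the weights or the Laplace scale are needed.

## 1 Introduction

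Many methods for learning a graph from time series maximize a likelihood over weighted directed acyclic graphs (DAGs). The basic guarantee for such a method is consistency: the maximizer should approach the true graph as the data grow. The difficulty is that the order of the nodes is unknown, so the true graph has to beat competitors of every order.

**Structural vector autoregression.** An SVAR expresses each measurement linearly through simultaneous and earlier measurements, plus an unobserved input called a shock. Misiakos and Püschel (2025) take the shocks to be independent Laplacian variables as a model of sparsity. Their method, SpinSVAR, is built on the resulting MLE, and their main theorem states that this MLE is consistent.

**Challenges.** Their proof has three parts. Identifiability comes from the LiNGAM theorem (Shimizu et al., 2006), which depends on the theory of independent component analysis (ICA). Compactness of the parameter space comes from an analytic characterization of acyclicity (Zheng et al., 2018). Convergence comes from a theorem of Newey and McFadden (1994), which uses a uniform law of large numbers and needs an integrable envelope of the log-likelihood. Known results on equal noise variances can replace the first part, at the cost of an induction over the graph (Section 4).

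**The single shock argument.** We compare a wrong graph with the true one on a single time series. Take the last node, in the true order, whose outgoing weights differ in the two graphs, and feed a unit shock into the true model there. To reproduce the response, the wrong model needs the same shock and further shocks equal to its errors at that node. Its $L^1$ loss is therefore larger. The argument never uses an ordering of the wrong graph, so it also applies directly to limits of estimators.

**Contributions.**

- We derive identifiability from one identity, equation (5). The same identity proves the equal-variance identifiability theorem.
- We give a complete proof of consistency in about a page (Appendices A.1–A.3). It cites no identifiability theorem, consistency theorem or uniform law.
- We obtain almost sure convergence, without the original bounds on the parameters.

## 2 SVAR with Sparse Input

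We recall the model of Misiakos and Püschel (2025) and fix notation. Vectors are rows, $e_i$ is the $i$th unit vector, and $\|\cdot\|_1$ is the sum of the absolute entries of a vector or matrix.

**Structural vector autoregression.** A time series $x_0,\dots,x_{T-1}\in\mathbb R^d$ is generated from shocks $s_0,\dots,s_{T-1}\in\mathbb R^d$ by

$$
x_t=x_tB_0+x_{t-1}B_1+\dots+x_{t-k}B_k+s_t,\qquad x_t=0\ \text{ for } t<0. \tag{1}
$$

A *window graph* is a tuple $W=(B_0,\dots,B_k)$ of real $d\times d$ matrices in which $B_0$ is the weighted adjacency matrix of a DAG. We assume $T>k$. This is implicit in the original theorem, since otherwise $B_k$ has no effect on the data.

**Unrolled form.** As in the original paper, we concatenate the time steps into vectors $x,s\in\mathbb R^n$, where $n=Td$. Then (1) reads $xC_W=s$. The block $(t,t)$ of $C_W$ is $I-B_0$, the block $(t-\tau,t)$ is $-B_\tau$ for $1\le\tau\le\min(k,t)$, and all other blocks are zero. Since $T>k$, we can read $W$ off the first block row of $C_W$.

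Numbering the $d$ nodes in a topological order of $B_0$ makes $C_W$ upper triangular with unit diagonal. Renumbering preserves both a unit diagonal and the determinant. Hence every $C_W$ lies in the closed set

$$
\mathcal C=\{C\in\mathbb R^{n\times n}:\ C_{11}=\dots=C_{nn}=1,\ \det C=1\}.
$$

Let $W^*$ be the true window graph and put $C^*=C_{W^*}$. For the analysis, we number the nodes so that $C^*$ is upper triangular. The other matrices $C_W$ need not be triangular in this numbering.

**Laplace distribution.** The $n$ entries of $s$ are independent with density $(2\beta)^{-1}e^{-|u|/\beta}$, so each has mean absolute value $\beta>0$. Every $C\in\mathcal C$ preserves volume, and therefore $x=sC^{-1}$ has the probability density

$$
f_{C,\beta}(x)=(2\beta)^{-n}\exp\bigl(-\|xC\|_1/\beta\bigr). \tag{2}
$$

The true scale is $\beta^*$. The data $x^{(1)},\dots,x^{(N)}$ are independent realizations with density $f_{C^*,\beta^*}$, and $\mathbb E$ denotes expectation under this density.

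**Example.** Consider two stocks on one day, so $k=0$ and $T=1$. Suppose that stock 1 influences stock 2, while a candidate model has the reverse edge with weight $v\ne0$. A unit shock to stock 2 produces $x=(0,1)$. The candidate predicts that stock 1 moves as well and needs a second shock to cancel that move. Its input is $(-v,1)$, of norm $1+|v|>1$.

## 3 Learning the SVAR

This section states the results and the idea behind each. The full proofs are in Appendix A.

**Identifiability.** The example extends to every wrong model.

**Lemma 1 (Single shock).** *For every $C\in\mathcal C$ with $C\ne C^*$, there is $z\in\mathbb R^n$ with $\|zC\|_1>\|zC^*\|_1$.*

**Theorem 2.** *If a window graph $W$ and a scale $\beta>0$ give the same distribution of the data as $(W^*,\beta^*)$, then $(W,\beta)=(W^*,\beta^*)$.*

*Proof sketch.* Take for $z$ the true response to the shock $e_i$, where $i$ is the last row in which $C$ and $C^*$ differ. The density (2) at the origin determines the scale, and its value at $z$ then separates the graphs. See Appendix A.1.

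**Laplacian MLE.** For $C\in\mathbb R^{n\times n}$, define the empirical and the population loss by

$$
F_N(C)=\frac1N\sum_{m=1}^N\|x^{(m)}C\|_1,\qquad F(C)=\mathbb E\|xC\|_1. \tag{3}
$$

In particular, $F(C^*)=\mathbb E\|s\|_1=n\beta^*$. By (2), the log-likelihood per realization is

$$
\ell_N(W,\beta)=-n\log(2\beta)-F_N(C_W)/\beta. \tag{4}
$$

This is the log-likelihood of Misiakos and Püschel divided by $N$. Their term in $\log|\det(I-B_0)|$ vanishes for acyclic $B_0$.

**Lemma 3.** *For every $C\in\mathcal C$ with $C\ne C^*$, we have $F(C)>F(C^*)$.*

*Proof sketch.* The difference is $\beta^*$ times a Kullback–Leibler divergence, and Lemma 1 makes it nonzero. See Appendix A.2.

**Consistency of MLE.** We can now state the main theorem.

**Theorem 4.** *Let $\mathcal W$ be any set of window graphs containing $W^*$, and let $J\subseteq(0,\infty)$ be any interval containing $\beta^*$. With probability one, every sequence $(\widehat W_N,\widehat\beta_N)$ of maximizers of $\ell_N$ over $\mathcal W\times J$ converges to $(W^*,\beta^*)$ as $N\to\infty$.*

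*Proof sketch.* The function $F$ is a norm, and $F_N/F\to1$ uniformly on nonzero matrices. Hence the matrices $C_{\widehat W_N}$ are bounded, and their limit points minimize $F$ on $\mathcal C$. Lemma 3 leaves only $C^*$. See Appendix A.3.

The original theorem is the case of weights in $[-1,1]$ and $J=[a,b]$ with $a>1/(NTd)$. It asserts convergence in probability, which follows from Theorem 4 for any measurable choice of maximizers. Its statement also says that the hypotheses of Newey and McFadden hold. We do not need these, but check them in Appendix A.4 so that the whole statement is covered.

## 4 Related Work

**Non-Gaussian identifiability.** The model, the unrolled form, the estimator and the original versions of Theorems 2 and 4 are from Misiakos and Püschel (2025). Their route through LiNGAM (Shimizu et al., 2006) relies on the identifiability of ICA (Comon, 1994), of which Forré (2026) gives a recent account. That route permits different, unknown noise laws at different nodes, which is more than the present model requires.

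Their lower bound on $\beta$ serves an argument that the likelihood decreases in $\beta$. That step needs replacing, because (4) increases for $\beta<F_N(C_W)/n$. Evaluating the density at the origin replaces it and needs no lower bound.

**Equal variances.** The shocks in (1) share one variance, so Theorem 2 also follows from equal-variance identifiability. Peters and Bühlmann (2014) proved this for Gaussian noise. Loh and Bühlmann (2014) proved it in general, through the analogue of Lemma 3 for the squared loss.

The simplest earlier proof known to us is that of Chen, Drton and Wang (2019), whose bottom-up form was also found by Ghoshal and Honorio (2018). It recognizes a source by its variance or a sink by its precision. It then shows that conditioning on the source, or marginalizing the sink, preserves the model. Finally, it applies induction and recovers the missing weights by regression.

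Lemma 1 is closest to this sink argument. When $i$ is a true sink, our vector $z$ is $e_i$, and the squared form of (5) is their formula for a diagonal entry of the precision matrix. Passing to a last point of disagreement between two graphs also occurs in the proof of Peters and Bühlmann. Our addition is to test the models on the whole response to a shock at the last differing row. This removes the model reduction, the induction and the regression.

**Maximum likelihood estimator.** The proof of Lemma 3 is Gibbs' inequality, whose use for consistency goes back to Wald (1949). It is also standard that convex criteria converge locally uniformly once they converge pointwise, and that this can replace compactness (Pollard, 1991; Niemiro, 1992). We claim neither idea, and prove the elementary cases that we need.

**Least absolute error.** Chaudhuri, Bhattacharya and Ni (2026) study a Laplace score with one scale per node, for noise that is a Gaussian scale mixture. They show that the true matrix asymptotically beats each fixed competitor, even a cyclic one. Together with the inequality of arithmetic and geometric means, their result implies Lemma 3. It is a pairwise comparison in a broader model and does not itself assert convergence of minimizers.

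## 5 Limitations

The argument uses the common scale of the shocks and the acyclicity of the true $B_0$. It does not prove the general LiNGAM theorem or cover the cyclic models of Misiakos and Püschel (2026). Like the original theorem, Theorem 4 lets $N$ grow with $T$, $d$ and $k$ fixed, and gives no rate. Both theorems concern the exact MLE over DAGs. Neither covers the relaxed objective that SpinSVAR optimizes in practice.

## 6 Conclusion

We proved that the Laplacian MLE of an SVAR is strongly consistent, with no bounds on its parameters. One shock distinguishes the true model from any competitor. The inequality $e^{-u}\ge1-u$ turns this into a gap in expected loss, and the law of large numbers transfers the gap to the data.

## A Mathematical Proofs

### A.1 Identifiability

*Proof of Lemma 1.* Let $\delta$ be the last nonzero row of $C-C^*$, and let $i$ be its index. Both matrices have unit diagonal, so $\delta_i=0$.

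Put $z=e_i(C^*)^{-1}$. The matrix $(C^*)^{-1}$ is upper triangular with unit diagonal, so $z_j=0$ for $j<i$ and $z_i=1$. The rows of $C-C^*$ with index above $i$ are zero. Hence $z(C-C^*)=\delta$, that is,

$$
zC^*=e_i,\qquad zC=e_i+\delta. \tag{5}
$$

Since $\delta_i=0$, we get $\|zC\|_1=1+\|\delta\|_1>1=\|zC^*\|_1$. ∎

*Proof of Theorem 2.* The densities $f_{C_W,\beta}$ and $f_{C^*,\beta^*}$ are continuous and define the same distribution, so they agree everywhere. At $x=0$, formula (2) gives $\beta=\beta^*$. It then gives $\|xC_W\|_1=\|xC^*\|_1$ for all $x$. By Lemma 1, $C_W=C^*$, and so $W=W^*$. ∎

### A.2 Population loss

*Proof of Lemma 3.* Let $D(x)=(\|xC\|_1-\|xC^*\|_1)/\beta^*$. Then $e^{-D}f_{C^*,\beta^*}=f_{C,\beta^*}$ is a probability density, so $\mathbb E\,e^{-D}=1$. Therefore

$$
\frac{F(C)-F(C^*)}{\beta^*}=\mathbb E\,D=\mathbb E\bigl[e^{-D}-1+D\bigr].
$$

The last integrand is nonnegative, and it is positive wherever $D\ne0$. By Lemma 1 and continuity, $D\ne0$ on a nonempty open set. This set has positive probability because $f_{C^*,\beta^*}>0$ everywhere. ∎

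### A.3 MLE consistency

*Proof of Theorem 4.*

**The two losses are close.** The function $F$ is a norm on $\mathbb R^{n\times n}$. Indeed, it is a finite seminorm because $\mathbb E\|x\|_1<\infty$. Moreover, $F(C)=0$ means $xC=0$ almost surely, which forces $C=0$ because $x$ has a density.

By the strong law of large numbers, with probability one $F_N(C)\to F(C)$ for all rational matrices $C$ simultaneously. Fix such an outcome. The rest of the proof is deterministic.

From $\|xC\|_1\le\|x\|_1\|C\|_1$ we get

$$
|F_N(C)-F_N(C')|\le F_N(I)\,\|C-C'\|_1,
$$

and likewise for $F$. Since $F_N(I)$ converges, all these functions have a common Lipschitz constant. Covering the compact set $\{F=1\}$ by finitely many arbitrarily small balls with rational centers shows that $F_N\to F$ uniformly on it. By homogeneity, there are $\varepsilon_N\to0$ such that

$$
|F_N(C)-F(C)|\le\varepsilon_NF(C)\qquad\text{for all } C\in\mathbb R^{n\times n}. \tag{6}
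$$

**The graph converges.** Write $C_N=C_{\widehat W_N}$. Comparing $(\widehat W_N,\widehat\beta_N)$ with $(W^*,\widehat\beta_N)$ in (4) gives $F_N(C_N)\le F_N(C^*)$. Once $\varepsilon_N<1$, Lemma 3 and (6) yield

$$
(1-\varepsilon_N)F(C^*)\le(1-\varepsilon_N)F(C_N)\le F_N(C_N)\le F_N(C^*)\le(1+\varepsilon_N)F(C^*).
$$

Thus both $F(C_N)$ and $F_N(C_N)$ tend to $F(C^*)=n\beta^*$. As $F$ is a norm, the sequence $C_N$ is bounded. Each limit point $C$ lies in the closed set $\mathcal C$ and satisfies $F(C)=F(C^*)$, so $C=C^*$ by Lemma 3. Hence $C_N\to C^*$, and the first block row gives $\widehat W_N\to W^*$.

**The scale converges.** Put $\mu_N=F_N(C_N)/n$, so that $\mu_N\to\beta^*$. By (4),

$$
\frac{\partial}{\partial\beta}\,\ell_N(\widehat W_N,\beta)=\frac{n(\mu_N-\beta)}{\beta^2}.
$$

The likelihood thus increases up to $\mu_N$ and decreases afterwards. Its maximizer $\widehat\beta_N$ over the interval $J\ni\beta^*$ therefore lies between $\mu_N$ and $\beta^*$. Hence $\widehat\beta_N\to\beta^*$. ∎

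### A.4 Remarks

None of these remarks is used in the proofs above.

**Fixed or profiled scale.** The convergence of $\widehat W_N$ used only $F_N(C_N)\le F_N(C^*)$. It therefore also holds when $\beta$ is fixed at an arbitrary positive value or is profiled out. These are the two forms in which Misiakos and Püschel write the estimator.

**The original parameter space.** The window graphs with weights in $[-1,1]$ form a finite union of compact boxes, one for each order of the nodes. Let $\mathcal W$ be this set, or a closed subset containing $W^*$, and let $J=[a,b]$ with $0<a\le\beta^*\le b$. Then $\mathcal W\times J$ is compact and (4) is continuous on it, so maximizers exist. All entries of $C_W$ lie in $[-1,1]$, which gives the integrable bound

$$
\sup_{(W,\beta)\in\mathcal W\times J}|\log f_{C_W,\beta}(x)|\le n\max\{|\log 2a|,|\log 2b|\}+\frac na\,\|x\|_1 .
$$

Identifiability (Theorem 2), compactness, continuity and this bound are the four hypotheses of Theorem 2.5 of Newey and McFadden (1994).

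**Equal variances.** Suppose only that the shocks are uncorrelated with a common variance $\sigma^2>0$. The covariance matrix $\Sigma$ of $x=sC^{-1}$, with $C\in\mathcal C$, satisfies $\det\Sigma=\sigma^{2n}$ and $\sigma^2z\Sigma^{-1}z^\top=\|zC\|_2^2$. So $\Sigma$ determines both $\sigma$ and the function $z\mapsto\|zC\|_2$. For $C\ne C^*$, identity (5) gives $\|zC\|_2^2=1+\|\delta\|_2^2>\|zC^*\|_2^2$. Hence $\Sigma$ determines the weighted DAG, which is Theorem 1 of Chen, Drton and Wang (2019).
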